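# APPROXIMATING THE WORST-CASE DUALITY GAP IN BOX CONSTRAINED NONCONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gap between a box constrained quadratic program and its semidefinite programming (SDP) relaxation is NP-hard to approximate within any factor. We show that the worst-case gap of a given matrix behaves very differently. For a symmetric $n\times n$ matrix $Q$, let $\Gamma(Q)$ be the supremum of the gap over all linear terms and all subboxes of $[-1,1]^n$. We bound $\Gamma(Q)$ from both sides by a spectral quantity built from one optimal dual solution. For rational $Q$ of encoding length $L$, this gives a deterministic polynomial time approximation of $\Gamma(Q)$ within a factor $O(\log n\log L)$. The factor is $O(\log n\log\log n)$ when the diagonal of $Q$ is nonpositive, as in binary quadratic programming. No assumption on the degeneracy degree is needed. For every rational linear term and subbox, we also find a feasible point whose value exceeds the SDP bound by at most the estimate. Conversely, for every fixed $\varepsilon>0$, approximating $\Gamma(Q)$ within $(\log n)^{1-\varepsilon}$ is NP-hard, even for zero diagonal. For nonpositive diagonals, the exponent of $\log n$ is therefore optimal unless P = NP. The algorithms extend to linear equality constraints.

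**Key words.** box constrained quadratic program, semidefinite relaxation, duality gap, hereditary discrepancy, hardness of approximation

**AMS subject classifications.** 90C20, 90C22, 90C26, 68Q17

## 1. Introduction

We study the problem

$$(P)\qquad \min\{f(x):=x^TQx+2c^Tx \mid x\in B\},\qquad B=[l,u]\subseteq[-1,1]^n,$$

where $Q$ is symmetric and $n\ge2$. Its SDP relaxation is

$$(D)\qquad \min\{Q\bullet Y+2c^Tx \mid Y\succeq xx^T,\ Y_{ii}\le(l_i+u_i)x_i-l_iu_i,\ i=1,\dots,n\}.$$

On a full-dimensional box, $(D)$ has the same value as the Lagrangian dual for the constraints $(x_i-l_i)(x_i-u_i)\le0$. Writing $v(\cdot)$ for optimal values, we call $v(P)-v(D)$ the duality gap.

Nesterov [18], Ye [26], and Charikar and Wirth [8] bounded this gap in terms of the range or the optimal value of the objective. Boland et al. [7] compared the McCormick relaxation of a bilinear function with its convex hull. Malik et al. [17] and Zheng et al. [27] derived lower bounds on the duality gap of binary programs. Xia, Sun, Li, and Zheng [25] did so for box constraints, using an optimal dual solution $\lambda^*$. Their estimate enumerates $O(n^r)$ cells, where the degeneracy degree $r$ is the nullity of $Q+\operatorname{diag}(\lambda^*)$. They also extracted a feasible point and asked how good it is.

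None of these estimates is guaranteed to be within a known factor of the true gap. For a single instance no efficient estimate can be, unless P = NP, because recognizing a zero gap is NP-hard [6, 9]. A branch-and-bound method, however, applies $(D)$ to one matrix on many boxes. This leads to the *worst-case duality gap*

$$\Gamma=\Gamma(Q)=\sup\{v(P)-v(D)\mid c\in\mathbb R^n,\ -e\le l\le u\le e\}.$$

By translation and scaling, $\Gamma$ is the least constant such that the gap is at most $\Gamma w^2$ for every linear term and every box with sides at most $2w$. It is thus the second-order convergence prefactor of the SDP bound. Such prefactors govern the clustering of boxes in branch-and-bound methods [24].

We prove three main results.

(i) Let $\lambda^*$ be the optimal dual solution for $c=0$ and $B=[-1,1]^n$, let $Q^*=Q+\operatorname{diag}(\lambda^*)$, and put

$$\beta=\max_{\emptyset\ne S\subseteq\{1,\dots,n\}}|S|\min\Big\{\sigma_{\min}(Q^*_{SS}),\ \min_{i\in S}\lambda_i^*\Big\}.$$

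Then $\Omega(\beta/\ell)\le\Gamma\le(1+\ln n)\beta$. Here $\ell=\log\log(4n)$ if the diagonal of $Q$ is nonpositive, and $\ell=\log L$ for any rational $Q$ of encoding length $L$ (Theorem 3.1).

(ii) For rational $Q$, an estimate $\widehat\Gamma$ with $\Gamma\le\widehat\Gamma\le O(\ell\log n)\Gamma$ is computable in polynomial time, whatever the degeneracy degree. For any rational $c$ and $B$, so is a feasible $x$ with $f(x)\le v(D)+\widehat\Gamma$ (Theorem 4.1).

(iii) For every fixed $\varepsilon>0$, approximating $\Gamma$ within $(\log n)^{1-\varepsilon}$ is NP-hard, even for zero diagonal (Theorem 5.1).

We know of no earlier polynomial time estimate of $\Gamma$ with a polylogarithmic ratio for general matrices. Our rounding is different from that of [25], and we do not estimate the gap of an individual instance from below.

The closest methods come from discrepancy theory. Discrepancy is inapproximable, but its hereditary version [16] can be approximated within polylogarithmic factors [20] and matched algorithmically within such factors [4]. Hardness within factors below two was proved in [3]. Our quantity $\beta$ is an analogue of the spectral lower bound in [20], and our rounding adapts Larsen's eigenvector method [15].

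The lower bound on $\Gamma$ needs a new idea. A duality gap is the *difference* between a discrepancy and its vector relaxation, and the multipliers change from box to box. A lower bound on discrepancy alone therefore says nothing about it. We separate the two terms by using very asymmetric intervals. A centered random variable in $[-s,1]$ can have standard deviation $\sqrt s$, all of which the relaxation can use. Yet its covariance with a normalized sum of independent signs is only $O(s^{3/4})$. Unless the gap is large, this forces the optimal multipliers to be nearly constant along a doubly exponential sequence of scales.

Section 2 gives a formula for $\Gamma$. Section 3 proves the two-sided estimate, and section 4 shows how to compute it. Section 5 establishes hardness, section 6 treats equality constraints, and section 7 lists open questions.

We write $e$ for the all-ones vector, $1_S$ for the indicator vector of $S$, and $\lambda(S)=\sum_{i\in S}\lambda_i$. The symbols $\sigma_{\min}$, $\|\cdot\|$, and $\circ$ denote the least eigenvalue, the Euclidean or spectral norm, and the entrywise product. We put $d^\pm=\max\{\pm d,0\}$ and $H_n=\sum_{k=1}^n1/k$. Logarithms written $\log$ are binary. The letter $C$ denotes absolute constants, which we have not optimized.

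## 2. SDP relaxations and the worst-case gap

**2.1. SDP relaxations.** Let $Q_\lambda=Q+\operatorname{diag}(\lambda)$ and $\mathcal M=\{\lambda\ge0\mid Q_\lambda\succeq0\}$. For $s\in\mathbb R^n_+$, define

$$g(s)=\max\{-Q\bullet Z\mid Z\succeq0,\ Z_{ii}\le s_i\ \forall i\}=\inf_{\lambda\in\mathcal M}\lambda^Ts.\tag{2.1}$$

The equality is conic duality, since the second problem is strictly feasible. If $s>0$, the infimum is attained, and we call a minimizer *optimal for $s$*. The vector $\lambda^*$ is optimal for $e$.

Put $s_i(x)=(x_i-l_i)(u_i-x_i)$, which lies in $[0,1]$ for $x\in B$. For $\lambda\in\mathcal M$, the function $f_\lambda(x)=f(x)-\lambda^Ts(x)$ is convex. Substituting $Y=xx^T+Z$ in $(D)$ gives

$$v(D)=\min_{x\in B}\{f(x)-g(s(x))\}\ge\min_{x\in B}f_\lambda(x).\tag{2.2}$$

We measure the failure of additivity of $g$ by

$$\nu=\max_S\{g(e)-g(1_S)-g(1_{S^c})\}.$$

For $\lambda\in\mathcal M$ we have $\lambda(S)\le e^T\lambda-g(1_{S^c})$. Hence

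$$\lambda(S)-g(1_S)\le\nu+e^T\lambda-g(e).\tag{2.3}$$

**2.2. A formula for the worst-case gap.** Call $(a,b)\in\mathbb R^n_+\times\mathbb R^n_+$ *admissible* if $a+b\le2e$. Let $\mathcal Z(a,b)$ be the set of finitely supported random vectors $z$ with $\mathbb Ez=0$ and $-a\le z\le b$. For such $z$,

$$a_ib_i-\mathbb Ez_i^2=\mathbb E(z_i+a_i)(b_i-z_i)\ge0,\qquad \mathbb E|z_i|\le2a_i.\tag{2.4}$$

**Lemma 2.1.** *We have*

$$\Gamma=\sup_{(a,b)\text{ admissible}}\Big\{g(a\circ b)+\min_{z\in\mathcal Z(a,b)}\mathbb Ez^TQz\Big\}.\tag{2.5}$$

*Proof.* Let $\hat f$ be the convex envelope of $x^TQx$ on $B$, and let $F(x)=x^TQx-g(s(x))$. With $a=x-l$ and $b=u-x$, the expression in braces is $\hat f(x)-F(x)$. The minimum is attained by Carathéodory's theorem and compactness.

The values $v(P)$ and $v(D)$ are the minima of $\hat f+2c^Tx$ and $F+2c^Tx$ on $B$. Evaluating both functions at a minimizer of the second proves "$\le$".

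Conversely, take an admissible pair. Whenever $a_ib_i=0$, we may replace both entries by zero without changing the expression. The pair then comes from a point $x$ in the relative interior of a subbox. Choose $-2c$ to be a subgradient of $\hat f$ at $x$. Then $v(P)=\hat f(x)+2c^Tx$, while $v(D)\le F(x)+2c^Tx$. ∎

**Lemma 2.2.**

(i) *Suppose that $Q_{ii}\le0$ for all $i$. The minimum in (2.5) is attained with $z_i\in\{-a_i,b_i\}$ for all $i$. Replacing the diagonal of $Q$ by zero changes neither $\Gamma$ nor $\nu$. If the diagonal is zero, then $\|Q\|\le4n\Gamma$.*

(ii) *For any $Q$, let $\lambda_i^\circ=\max\{0,-Q_{ii}\}$. If $\lambda^\circ\in\mathcal M$, then $\lambda^\circ$ is optimal for $e$ and $\nu=0$. Otherwise $\nu\ge-\sigma_{\min}(Q_{\lambda^\circ})>0$.*

*Proof.* (i) Given $z$, round its coordinates to the endpoints independently and without bias. This preserves the off-diagonal moments and raises $\mathbb Ez_i^2$ to $a_ib_i$, which proves the first assertion. Removing the diagonal therefore subtracts $\sum_iQ_{ii}a_ib_i$ from the minimum in (2.5). By (2.1), it adds the linear function $\sum_iQ_{ii}s_i$ to $g(s)$. The second assertion follows.

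For the third, take $(a_i,b_i)=(1,1)$, $(a_j,b_j)=(1/16,1)$, and all other entries zero. Then $g(a\circ b)\ge|Q_{ij}|/2$, whereas $|\mathbb Ez^TQz|\le|Q_{ij}|/4$ by (2.4). Thus $|Q_{ij}|\le4\Gamma$.

(ii) Every $\lambda\in\mathcal M$ satisfies $\lambda\ge\lambda^\circ$. So $g$ is linear if $\lambda^\circ\in\mathcal M$. Otherwise, $Q_{\lambda^*}\succeq0$ forces $\lambda_i^*-\lambda_i^\circ\ge-\sigma_{\min}(Q_{\lambda^\circ})$ for some $i$. Since $g(1_{\{i\}})=\lambda_i^\circ$, the claim follows from (2.3). ∎

## 3. Estimation of the worst-case gap

For $M\succeq0$ and $\lambda\ge0$, define

$$\beta(M,\lambda)=\max_{S\ne\emptyset}|S|\min\Big\{\sigma_{\min}(M_{SS}),\ \min_{i\in S}\lambda_i\Big\}.$$

We abbreviate $\beta(Q_\lambda,\lambda)$ to $\beta(\lambda)$. The upper estimate of $\Gamma$ comes from a rounding procedure.

**Lemma 3.1.** *Let $\lambda\in\mathcal M$ and $\bar\beta\ge\beta(\lambda)$. For every $x^0\in B$ there is $x\in B$ with $f(x)\le f_\lambda(x^0)+H_n\bar\beta$. For rational data, it can be found in polynomial time.*

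*Proof.* For $k=1,\dots,n$, put $\alpha_k=\bar\beta/k$ and

$$\Phi_k(x)=f_\lambda(x)+\sum_i\min\{\lambda_i,\alpha_k\}s_i(x),\qquad I_k(x)=\{i\mid\lambda_i>\alpha_k,\ l_i<x_i<u_i\}.$$

Start from $x=x^0$, where $\Phi_n(x)\le f_\lambda(x^0)+\bar\beta$. We perform stages $k=n,\dots,1$, entering stage $k$ with $|I_k(x)|\le k$.

If $|I_k(x)|<k$, do nothing. Otherwise let $S=I_k(x)$. The definition of $\beta(\lambda)$ gives $\sigma_{\min}((Q_\lambda)_{SS})\le\alpha_k$. So there is $z\ne0$ supported on $S$ with $z^TQ_\lambda z\le\alpha_k\|z\|^2$, and $\Phi_k$ is concave along $z$. Move $x$ to the better endpoint of the segment $B\cap(x+\mathbb Rz)$. This does not increase $\Phi_k$, and one more coordinate reaches a bound.

In either case we now have $|I_k(x)|\le k-1$. For $k>1$, it follows that $|I_{k-1}(x)|\le k-1$ and

$$\Phi_{k-1}(x)-\Phi_k(x)\le(k-1)(\alpha_{k-1}-\alpha_k)=\bar\beta/k.$$

At the end $I_1(x)=\emptyset$, so $\Phi_1(x)=f(x)$. Summing the increments proves the inequality.

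Symmetric Gaussian elimination on $(Q_\lambda)_{SS}-\alpha_kI$ gives a rational $z$ of polynomial size. Each stage thus adds only polynomially many bits to a common denominator of $x$. ∎

For the lower estimate, we first correlate a random vector of large entropy with independent signs. The construction is a discrete form of the coordinatewise coupling used in [22].

**Lemma 3.2.** *Let $y_1,\dots,y_m$ take values in $\{\pm\frac12,\pm2\}$. Suppose that $(y_1,\dots,y_k)$ has entropy at least $k\ln2$ for every $k$. On an extension of the probability space, there are independent uniform signs $\sigma_1,\dots,\sigma_m$ such that*

$$\sum_iw_i\,\mathbb E\sigma_iy_i\ge\frac16\sum_iw_i\qquad\text{whenever }w_1\ge\dots\ge w_m\ge0.$$

*Proof.* Let $\bar y_i\in\{\pm\frac12,\pm2\}$ be a conditional median of $y_i$ given $y_1,\dots,y_{i-1}$. Put $\sigma_i=\operatorname{sign}(y_i-\bar y_i)$. Break ties with a fresh coin, biased so that $\sigma_i$ is conditionally uniform. It remains uniform given the earlier coins, so the signs are independent. Distinct values differ by at least one, and hence

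$$\mathbb E\sigma_iy_i=\mathbb E|y_i-\bar y_i|\ge p_i:=\mathbb P(y_i\ne\bar y_i).$$

Compare the conditional law of $y_i$ with the law giving mass $3/4$ to $\bar y_i$ and $1/12$ to each other value. Gibbs' inequality bounds the conditional entropy of $y_i$ by $\ln(4/3)+p_i\ln9$. By the chain rule,

$$\sum_{i\le k}p_i\ge k\,\frac{\ln(3/2)}{\ln9}\ge\frac k6\qquad\text{for every }k.$$

Summation by parts completes the proof. ∎

The next lemma is the central step. It compares an optimal multiplier with any feasible one.

**Lemma 3.3.** *Let $0<s\le e/2$, let $\lambda$ be optimal for $s$, and let $\mu\in\mathcal M$. Then $d=\lambda-\mu$ satisfies*

$$\sum_id_i^+s_i\le324\Big(\Gamma+\sum_jd_j^-s_j^{3/2}\Big).\tag{3.1}$$

*Proof.* Let $I=\{i\mid d_i>0\}$ and $w_i=d_is_i$ for $i\in I$. Write $W=\sum_{i\in I}w_i$ and $W_-=\sum_jd_j^-s_j^{3/2}$. We may assume $I\ne\emptyset$, and we order $I$ by decreasing $w_i$.

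*Step 1: a random box.* For $j\notin I$, put $(a_j,b_j)=(s_j,1)$. For $i\in I$, let independent fair coins choose $(a_i,b_i)$ to be $\sqrt{s_i}\,(2,\frac12)$ or $\sqrt{s_i}\,(\frac12,2)$. Every outcome is admissible and has $a\circ b=s$.

Given the coins, draw $z$ from a minimizing distribution in (2.5). Since $g(s)=\lambda^Ts$, averaging gives

$$\mathbb Ez^TQ_\lambda z+\sum_i\lambda_i(s_i-\mathbb Ez_i^2)\le\Gamma,$$

and all terms on the left are nonnegative. For $i\in I$, round $z_i$ without bias to $\hat z_i\in\{-a_i,b_i\}$. By (2.4), $\mathbb E(\hat z_i-z_i)^2=s_i-\mathbb Ez_i^2$. As $d_i\le\lambda_i$, we obtain

$$\mathbb Ez^TQ_\lambda z\le\Gamma,\qquad\sum_{i\in I}d_i\,\mathbb E(\hat z_i-z_i)^2\le\Gamma.\tag{3.2}$$

The variable $y_i=\hat z_i/\sqrt{s_i}$ lies in $\{\pm\frac12,\pm2\}$ and determines the $i$th coin. Lemma 3.2 therefore applies. With its signs, put $\gamma_i=\sqrt{w_i}\,\sigma_i$ for $i\in I$. Then $\|\gamma\|^2=W$ and

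$$\mathbb E\sum_{i\in I}\gamma_i\sqrt{d_i}\,\hat z_i\ge W/6.\tag{3.3}$$

*Step 2: a factorization.* Since $Q_\lambda-\operatorname{diag}(d)=Q_\mu\succeq0$, every $x\in\mathbb R^n$ satisfies

$$\sum_{i\in I}d_ix_i^2\le\|Q_\lambda^{1/2}x\|^2+\sum_{j\notin I}d_j^-x_j^2.$$

Hence the map

$$\Big(Q_\lambda^{1/2}x,\ \big(\sqrt{d_j^-}\,x_j\big)_{j\notin I}\Big)\longmapsto\big(\sqrt{d_i}\,x_i\big)_{i\in I}$$

is a well-defined linear contraction on a subspace. Extend it by zero on the orthogonal complement, and call the result $T$. This matrix is not random. Write $T^T\gamma=(\gamma',\gamma'')$, so that $\|\gamma'\|^2+\|\gamma''\|^2\le W$. Then

$$\sum_{i\in I}\gamma_i\sqrt{d_i}\,\hat z_i=\sum_{i\in I}\gamma_i\sqrt{d_i}\,(\hat z_i-z_i)+(\gamma')^TQ_\lambda^{1/2}z+\sum_{j\notin I}\sqrt{d_j^-}\,\gamma_j''z_j.\tag{3.4}$$

*Step 3: estimation.* By (3.2) and the Cauchy–Schwarz inequality, each of the first two terms on the right of (3.4) has expectation at most $\sqrt{W\Gamma}$.

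Each $\gamma_j''$ is a fixed linear combination of independent signs, so $\mathbb E(\gamma_j'')^4\le3(\mathbb E(\gamma_j'')^2)^2$. For $j\notin I$ we have $|z_j|\le1$, so (2.4) gives $\mathbb E|z_j|^{4/3}\le2s_j$. Hölder's inequality yields

$$\mathbb E\gamma_j''z_j\le24^{1/4}\big(\mathbb E(\gamma_j'')^2\big)^{1/2}s_j^{3/4}.$$

The last term of (3.4) thus has expectation at most $\sqrt{5WW_-}$. With (3.3), this gives

$$\sqrt W\le6\big(2\sqrt\Gamma+\sqrt{5W_-}\big)\le18\sqrt{\Gamma+W_-}.\qquad∎$$

**Theorem 3.1.** *For every symmetric $Q$ and every $0<\eta\le1$,*

$$\frac{\Gamma}{H_n}\le\beta(\lambda^*)\le\nu\le C\log\log(4n/\eta)\,\Gamma+\eta\|Q\|.\tag{3.5}$$

*Moreover, $\nu\le C\ell\,\Gamma$ in each of the following cases:*

(i) *the diagonal of $Q$ is nonpositive, and $\ell=\log\log(4n)$;*

(ii) *$Q$ is rational with encoding length $L$, and $\ell=\log L$.*

*Proof.* Apply Lemma 3.1 to a minimizer of $f_{\lambda^*}$ on $B$. By (2.2), this proves the first inequality.

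For the second, let $\lambda\in\mathcal M$. Suppose that $(Q_\lambda)_{SS}\succeq\alpha I$ and that $\lambda_i\ge\alpha$ on $S$. Every $Z$ feasible for $g(1_S)$ satisfies

$$-Q\bullet Z\le\sum_{i\in S}(\lambda_i-\alpha)Z_{ii}\le\lambda(S)-\alpha|S|.\tag{3.6}$$

By (2.3),

$$\beta(\lambda)\le\nu+e^T\lambda-g(e).\tag{3.7}$$

In particular, $\beta(\lambda^*)\le\nu$.

For the third inequality, fix $S$. Put $\theta=1296^{-2}$, $\tau_0=1$, and $\tau_{k+1}=\tau_k^{3/2}/2$. Let $\lambda^k$ be optimal for

$$s^k=\theta(1_S+\tau_k1_{S^c}),$$

with $\lambda^0=\lambda^*$. These choices ensure that $s^{k+1}\le s^k$ and $324(s_j^k)^{3/2}\le s_j^{k+1}/2$ for all $j$.

Let $d=\lambda^k-\lambda^{k+1}$. Optimality of $\lambda^{k+1}$ gives $d^Ts^{k+1}\ge0$, and so

$$(d^-)^Ts^{k+1}\le(d^+)^Ts^{k+1}\le(d^+)^Ts^k.$$

Lemma 3.3 now yields

$$(d^+)^Ts^k\le324\,\Gamma+\tfrac12(d^+)^Ts^k.$$

Consequently $\lambda^k(S)-\lambda^{k+1}(S)\le648\,\Gamma/\theta$. After $K$ steps,

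$$\lambda^*(S)\le CK\Gamma+\lambda^K(S)\le CK\Gamma+g(1_S+\tau_K1_{S^c}).$$

Take a matrix $Z=VV^T$ attaining the last value, and split $V$ into its rows in $S$ and in $S^c$. The two parts have Frobenius norms at most $\sqrt n$ and $\sqrt{n\tau_K}$. Expanding $Q\bullet Z$ gives

$$g(1_S+\tau_K1_{S^c})\le g(1_S)+3n\|Q\|\sqrt{\tau_K}.$$

Since $\tau_K\le2^{-(3/2)^{K-1}}$, some $K=O(\log\log(4n/\eta))$ makes the last term at most $\eta\|Q\|/2$. Add the resulting bounds for $S$ and $S^c$, and use $e^T\lambda^*=g(e)$. This proves (3.5).

In case (i), Lemma 2.2 lets us assume a zero diagonal, and we take $\eta=1/(4n)$. In case (ii), the nonzero eigenvalues of $Q_{\lambda^\circ}$ have absolute value at least $2^{-L^{O(1)}}$. By Lemma 2.2, either $\nu=0$ or $\nu\ge2^{-L^{O(1)}}$. In the latter case, some $\eta\ge2^{-L^{O(1)}}$ satisfies $\eta\|Q\|\le\nu/2$, and (3.5) gives the claim. ∎

*Example 3.1.* Let $Q=ee^T-I$. Then $\lambda^*=e$ and $Q^*=ee^T$, so the degeneracy degree is $n-1$. The usual maximum separation bound for a diagonal convexification [1] gives $\Gamma\le e^T\lambda^*=n$. Bounds proportional to the optimal value or the range of the objective are no smaller in order. In contrast, $\beta(\lambda^*)=1$, and Theorem 3.1 gives $\Gamma\le H_n$.

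## 4. Computation of the estimate

Although $\beta$ is a maximum over exponentially many sets, local search approximates it within a constant factor. The search follows the volume maximization used in rank-revealing factorizations [12]. For a related approximation of subdeterminants, see [19].

We use the following case of the restricted invertibility theorem of Spielman and Srivastava [21, Theorem 2]. If $\Pi$ is an orthogonal projector of rank $p$ in $\mathbb R^k$, then some set $U$ with $|U|\ge\lfloor p/4\rfloor$ satisfies $\Pi_{UU}\succeq\frac{p}{4k}I$.

**Lemma 4.1.** *Given rational $M\succeq0$ and $\lambda\ge0$, one can compute in polynomial time a number $\bar\beta$ with $\beta(M,\lambda)\le\bar\beta\le2^{13}\beta(M,\lambda)$.*

*Proof.* Write $\beta=\beta(M,\lambda)$ and $\beta_1=\max_i\min\{M_{ii},\lambda_i\}$. Then $\beta_1\le\beta\le n\beta_1$, so we may assume $\beta_1>0$.

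For each power of two $\alpha\in(\beta_1/(8n),\beta_1/4]$, let $J=\{i\mid\lambda_i\ge\alpha\}$. Start with $S=\emptyset$. Add or delete one index of $J$ as long as this at least doubles $\det(M_{SS})/\alpha^{|S|}$. By Hadamard's inequality, there are polynomially many steps.

Let $k=k_\alpha$ be the final size of $S$, and write $M$ as the Gram matrix of vectors $v_i$. The stopping conditions say that

$$\operatorname{dist}\big(v_i,\operatorname{span}\{v_j\}_{j\in S}\big)^2<2\alpha\quad(i\in J),\qquad(M_{SS}^{-1})_{ii}<2/\alpha\quad(i\in S).\tag{4.1}$$

We return $\bar\beta=16\max_\alpha\alpha k_\alpha$.

We first show that $\alpha k\le512\beta$. If $1\le k<8$, any $i\in S$ has $M_{ii}>\alpha/2$, so $\beta\ge\alpha/2$. If $k\ge8$, then $\operatorname{Tr}M_{SS}^{-1}<2k/\alpha$ shows that $M_{SS}\succeq(\alpha/4)\Pi$ for a projector $\Pi$ of rank at least $k/2$. Restricted invertibility gives $U\subseteq S$ with $|U|\ge k/16$ and $M_{UU}\succeq(\alpha/32)I$, as required.

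Next, let $U$ attain $\beta$, and put $m=|U|$ and $\alpha^*=\beta/m\in[\beta_1/n,\beta_1]$. One of the tested values lies in $(\alpha^*/8,\alpha^*/4]$, and for this value $U\subseteq J$. By (4.1), we can write $M_{UU}=M'+M''$ with both terms positive semidefinite, $\operatorname{rank}M'\le k$, and $\operatorname{Tr}M''\le2\alpha m$. On the kernel of $M'$, the form $M''$ is at least $\alpha^*I$. Hence $(m-k)\alpha^*\le\alpha^*m/2$. So $k\ge m/2$ and $\alpha k\ge\beta/16$. ∎

**Theorem 4.1.** *Let $Q$ be rational, and let $\ell$ be as in either applicable case of Theorem 3.1. A deterministic polynomial time algorithm computes $\widehat\Gamma$ such that*

$$\Gamma\le\widehat\Gamma\le C\ell\log n\cdot\Gamma.$$

*Given also rational $c$, $l$, and $u$, it computes $x\in B$ with*

$$v(D)\le v(P)\le f(x)\le v(D)+\widehat\Gamma.$$

*Proof.* We first find a rational $\lambda\in\mathcal M$ with

$$e^T\lambda\le g(e)+\nu.\tag{4.2}$$

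If $\lambda^\circ\in\mathcal M$, take $\lambda=\lambda^\circ$. Otherwise $\nu\ge2^{-L^{O(1)}}$, so the ellipsoid method [11] reaches the required accuracy in polynomial time. Adding a tiny multiple of $e$ makes its output exactly feasible. By (3.7), $\beta(\lambda)\le2\nu$.

Apply Lemma 4.1 to $(Q_\lambda,\lambda)$, and set $\widehat\Gamma=H_n\bar\beta$. Theorem 3.1 gives the upper bound on $\widehat\Gamma$.

For given $c$ and $B$, minimize the convex quadratic $f_\lambda$ over $B$ and apply Lemma 3.1. By (2.2), the resulting point satisfies $f(x)\le v(D)+\widehat\Gamma$. Lemma 3.1 holds for real data as well, so $\Gamma\le\widehat\Gamma$. ∎

*Remark 4.1.* The proof gives $\widehat\Gamma\le C\nu\log n$. By (3.5), the ratio is therefore $O(\log n\log\log n)$ for every rational $Q$ with $\Gamma\ge2^{-(\log n)^{O(1)}}\|Q\|$, whatever its diagonal.

## 5. Hardness of approximation

We construct a matrix whose worst-case gap is within a constant factor of the independence number $\operatorname{ind}(G)$ of a given graph. Its size is exponential in the number of colors of $G$, so we first need hard graphs with few colors.

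**5.1. Graphs with few colors.** We use two published tools.

The first is a theorem of Håstad and Khot [13]. For every fixed $k$, satisfiability has a probabilistically checkable proof with logarithmic randomness, $k^2+4k$ nonadaptive bit queries, perfect completeness, and soundness at most $2^{1-k^2}$.

The second is the existence of explicit expanders [2, 14]. For all $m$ and $0<\eta\le1/2$, one can construct in time polynomial in $m$ and $1/\eta$ a regular multigraph on $m$ vertices, of degree $\eta^{-O(1)}$, with the following properties:

- Any two disjoint sets of more than $\eta m$ vertices are joined by an edge.
- A random walk of $j$ vertices with uniform start stays in a given set of density $p$ with probability at most $(p+\eta)^j$.

The next lemma combines the graph of [10] with sparsification in the manner of [23].

**Lemma 5.1.** *Fix $0<\varepsilon<1$. From a Boolean formula of sufficiently large size $N$, one can compute in polynomial time an integer $R$, a graph $G$ of maximum degree $(\log N)^{O(1)}$, and a proper coloring with $h\le(\log N)^{1-\varepsilon/2}$ colors, such that:*

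(i) *if the formula is satisfiable, then $\operatorname{ind}(G)\ge R/2$;*

(ii) *otherwise, $\operatorname{ind}(G)=O\big(R(\log N)^{-(1-\varepsilon)^2}\big)$.*

*Proof.* Choose $k$ with $(k^2-2)/(k^2+4k)\ge1-\varepsilon$. Let $q$ be the largest multiple of $k^2+4k$ with $2^q\le(\log N)^{1-\varepsilon}$. Repeat the verifier along a walk on an expander with $\eta=2^{1-k^2}$. This gives a verifier with at most $q$ queries, $R=N^{O(1)}$ random strings, perfect completeness, and soundness at most $2^{-(1-\varepsilon)q}$.

The vertices are pairs consisting of a random string and an accepting assignment to its queried positions. There are at most $2^qR$ of them. For each proof position, put an expander with $\eta=4^{-q}/q$ on the vertices that query it. Keep only the edges whose endpoints disagree at that position. The maximum degree is $2^{O(q)}$.

A correct proof gives an independent set of size $R$. Conversely, take any independent set, and at each position delete the vertices with the minority value. By expansion, this deletes at most $\eta q2^qR=2^{-q}R$ vertices. The remaining vertices agree with one proof and have distinct random strings. For an unsatisfiable formula, the independent set therefore has size at most $2\cdot2^{-(1-\varepsilon)q}R$.

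A random proof agrees with each vertex with probability at least $2^{-q}$. By conditional expectations, we can find a proof agreeing with at least this fraction of the uncolored vertices. These vertices are independent, and we give them a new color. After $h=(q+1)2^q$ rounds, at most $R/2$ vertices are uncolored. Delete them. ∎

**5.2. From graphs to matrices.** Let $G=(V,E)$ be a graph with $V\ne\emptyset$, a proper coloring $\chi:V\to\{1,\dots,h\}$, and degrees at most $\Delta$, where $\Delta\ge2$. Set

$$\delta=\frac1{h(\Delta+4)},\qquad\kappa=\frac{32\Delta}{\delta^3}.$$

We need a small family of vectors that is not concentrated near any hyperplane.

**Lemma 5.2.** *One can construct a set $\Omega$ of size $K=2^{O(\log^2(1/\delta))}$ and a map $\rho:\Omega\to\mathbb Z^\Delta$, in time polynomial in $K$, such that:*

(i) *for every unit vector $y$, we have $|y^T\rho(\omega)|\ge1/4$ outside a fraction $\delta/4$ of $\Omega$;*

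(ii) *$\kappa\Delta^2\max_\omega\|\rho(\omega)\|_\infty\le\delta K$.*

*Proof.* Polynomials of degree at most three over a binary field give a four-wise independent vector $\xi\in\{\pm1\}^\Delta$ on a uniform sample space of size at most $(2\Delta)^4$. The Paley–Zygmund inequality gives $\mathbb P(|y^T\xi|\ge1/2)\ge3/16$.

Let $m=\lceil5\ln(8/\delta)\rceil$ and $\rho=\sum_{i=1}^mj_i\xi^i$. Here the $\xi^i$ are independent copies of $\xi$, and the $j_i$ are independent and uniform on $\{1,\dots,8/\delta\}$. Except with probability $(13/16)^m\le\delta/8$, some $i$ has $|y^T\xi^i|\ge1/2$. Given everything but $j_i$, at most one value of $j_i$ then gives $|y^T\rho|<1/4$. This proves (i).

Take $\Omega$ to be the product sample space. Since $\|\rho\|_\infty\le8m/\delta$, repeating each point $\delta^{-O(1)}$ times ensures (ii). ∎

Write $\operatorname{av}$ for the average over $(\omega_1,\dots,\omega_h)\in\Omega^h$. Write $\operatorname{av}_j$ for the average with $\omega_1,\dots,\omega_j$ held fixed. The notation $u\prec v$ means that $uv\in E$ and $\chi(u)<\chi(v)$. For each $v$, assign distinct coordinates $\rho_{uv}$ of $\rho$ to the vertices $u\prec v$.

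Our variables are the values of functions $z_v:\Omega^{\chi(v)}\to\mathbb R$, one function for each vertex. Their number is $n_0\le|V|K^h$. Define

$$e_u(z)=z_u+\kappa\sum_{v\succ u}\operatorname{av}_{\chi(u)}\big[z_v\,\rho_{uv}(\omega_{\chi(v)})\big],\qquad\psi(z)=\sum_{u\in V}\operatorname{av}\,e_u(z)^2.$$

The form $\psi$ is rational and positive semidefinite. The variables of $v$ can cancel the contribution of any $u\prec v$. The next lemma shows that what survives is essentially an independent set.

**Lemma 5.3.** *For every $t\in[0,1]^{n_0}$ there is $\sigma\in\{\pm1\}^{n_0}$ with $\psi(\sigma\circ t)\le3\operatorname{ind}(G)$.*

*Proof.* Define subsets of $\Omega^h$ by

$$\mathcal H_v=\{\operatorname{av}_{\chi(v)-1}t_v\ge\delta\},\qquad\mathcal U_u=\{p_{uv}<\delta\text{ for all }v\succ u\},$$

where $p_{uv}=\operatorname{av}_{\chi(u)}1_{\mathcal H_v}$. Outside $\mathcal U_u$, let $u$ *select* the first $v\succ u$ with $p_{uv}\ge\delta$. This choice depends only on $\omega_1,\dots,\omega_{\chi(u)}$.

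We choose $z=\sigma\circ t$ in increasing order of color. Consider $v$ with color $j$, and fix $\omega_1,\dots,\omega_{j-1}$. Define a target $m\in\mathbb R^\Delta$ as follows. Its coordinate assigned to $u$ is $-z_u1_{\mathcal H_v}/p_{uv}$ if $u$ selects $v$. All other coordinates are zero. Thus $\|m\|\le\Delta/\delta$, and $m=0$ outside $\mathcal H_v$.

Consider the convex set

$$\big\{\kappa\operatorname{av}_{j-1}[\sigma_vt_v\rho(\omega_j)]\ \big|\ \sigma_v\in[-1,1]^\Omega\big\}.$$

It contains the origin. On $\mathcal H_v$, at least a fraction $\delta/2$ of the values $\omega_j$ have $t_v\ge\delta/2$. By Lemma 5.2(i), the support function of the set in any unit direction is then at least

$$\kappa\cdot\frac\delta4\cdot\frac\delta2\cdot\frac14=\frac\Delta\delta.$$

So the set always contains $m$. A vertex solution $\sigma_v$ of the corresponding $\Delta$ equations has at most $\Delta$ fractional entries. Round these to the nearest signs. By Lemma 5.2(ii), each equation then holds with error at most $\delta/\Delta$.

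When $u$ selects $v$, the target coordinate has conditional average $-z_u$ under $\operatorname{av}_{\chi(u)}$. Hence $|e_u(z)-z_u1_{\mathcal U_u}|\le\delta$. The definition of $\mathcal H_u$ also gives $\operatorname{av}[t_u^21_{\mathcal H_u^c}]\le\delta$. With $W(\omega)=\{u\mid\omega\in\mathcal U_u\cap\mathcal H_u\}$, it follows that

$$\psi(z)\le2\operatorname{av}|W|+4\delta|V|.$$

An edge $u\prec v$ lies inside $W$ on a fraction of $\Omega^h$ that is at most

$$\operatorname{av}[1_{\mathcal U_u}1_{\mathcal H_v}]=\operatorname{av}[1_{\mathcal U_u}p_{uv}]\le\delta.$$

Deleting one endpoint of each such edge leaves an independent set. Thus $\operatorname{av}|W|\le\operatorname{ind}(G)+\delta|E|$. Since $|V|\le h\operatorname{ind}(G)$, we conclude that

$$\psi(z)\le2\operatorname{ind}(G)+\delta(\Delta+4)|V|\le3\operatorname{ind}(G).\qquad∎$$

Now let $n=2n_0$ and write $x=(x',x'')$. Define $Q$ by

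$$x^TQx=\psi(x'+x'')-\sum_{i=1}^n\lambda_ix_i^2,$$

where $\lambda\ge0$ is chosen to make the diagonal of $Q$ zero. Clearly $\lambda\in\mathcal M$.

**Lemma 5.4.** *This matrix satisfies $\operatorname{ind}(G)\le\Gamma(Q)\le8\operatorname{ind}(G)$.*

*Proof.* By Lemma 2.2, it suffices to consider endpoint-valued $z$ in (2.5). For such $z$ and $s=a\circ b$,

$$g(s)+\mathbb Ez^TQz=\mathbb E\psi(z'+z'')-\big(\lambda^Ts-g(s)\big).\tag{5.1}$$

The last bracket is nonnegative. It vanishes if $s'=s''$, as is seen by taking $Z=yy^T$ with $y=(\sqrt{s'},-\sqrt{s'})$ in (2.1).

Let $U$ be an independent set. Take $(a_i,b_i)=(\frac12,\frac32)$ on both copies of the variables belonging to $U$, and zero elsewhere. For $u\in U$, the function $e_u(z'+z'')=z_u'+z_u''$ takes values in $\{-1,1,3\}$. By (5.1), $\Gamma\ge|U|$.

For the upper bound, we use the dyadic rounding of [16]. Let $(a,b)$ be an admissible pair in dimension $n_0$. Put $p_i=a_i/(a_i+b_i)$, with $p_i=0$ if $a_i+b_i=0$. Suppose first that $p$ is dyadic.

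Process its binary digits from the last to the first. At digit $j$, change each coordinate whose current $j$th digit is one by $\pm2^{-j}$. The resulting change of $(a+b)\circ p$ has the form $2^{1-j}\sigma\circ t$ with $t\in[0,1]^{n_0}$. Choose $\sigma$ by Lemma 5.3, and multiply it by an independent uniform sign.

The process is a martingale ending in $\{0,1\}^{n_0}$. Its total change in $(a+b)\circ p$ is an endpoint-valued $z\in\mathcal Z(a,b)$. Orthogonality of the increments gives

$$\mathbb E\psi(z)\le3\operatorname{ind}(G)\sum_{j\ge1}4^{1-j}=4\operatorname{ind}(G).$$

General $p$ follows by compactness. Applying this independently to the two copies gives $\mathbb E\psi(z'+z'')\le8\operatorname{ind}(G)$. Now use (5.1). ∎

**5.3. The approximation threshold.**

**Theorem 5.1.** *For every fixed $\varepsilon>0$, it is NP-hard to approximate $\Gamma(Q)$ within a factor $(\log n)^{1-\varepsilon}$, even for rational matrices with zero diagonal.*

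*Proof.* We may assume $\varepsilon<1$. Apply Lemma 5.1 with $\varepsilon/3$. If the graph has no vertices, the formula is unsatisfiable. Otherwise, construct $Q$ as in section 5.2.

We have $\log K=O((\log\log N)^2)$, so $K^h=N^{o(1)}$. Thus $Q$ is constructed in polynomial time, and $\log n=O(\log N)$. By Lemma 5.4, the values of $\Gamma$ for satisfiable and unsatisfiable formulas are separated by a factor $\Omega\big((\log N)^{(1-\varepsilon/3)^2}\big)$. For large $N$, this exceeds $(\log n)^{1-\varepsilon}$. ∎

The rounding guarantee of Lemma 3.1 is also optimal in terms of $\beta$, up to a constant factor.

**Proposition 5.1.** *There is $c_0>0$ such that, unless P = NP, no polynomial time algorithm always finds a feasible $x$ with $f(x)\le v(P)+c_0\,\beta(\lambda^*)\log n$.*

*Proof.* For some $c_1>0$, it is NP-hard to approximate the maximum cut of a cubic graph on $N$ vertices within additive error $c_1N$ [5]. Let $Q_0$ be the adjacency matrix. Its optimal multipliers are at most three, because complementary slackness in (2.1) gives $\lambda_i=-\sum_j(Q_0)_{ij}Z_{ij}$ whenever $\lambda_i>0$.

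Let $Q$ be block diagonal, with $2^j$ copies of $2^{-j}Q_0$ for $0\le j\le\lceil\log N\rceil$. Take $c=0$ and the full cube. Then $n\le4N^2$. A set $S$ whose largest level is $j$ has at most $2^{j+1}N$ elements, one of which has multiplier at most $3\cdot2^{-j}$. So $\beta(\lambda^*)\le6N$.

The block weights sum to at least $1+\log N$. A point as in the statement would thus have unscaled error at most $12c_0N$ on some block. Rounding that block to a vertex loses nothing, which contradicts [5] for small $c_0$. ∎

## 6. Extension to box and equality constraints

Fix a matrix $A$. Let $(P_e)$ and $(D_e)$ be obtained by adding $Ax=b^0$ to $(P)$ and $(D)$. On the full cube, and under the constraint qualification of [25], $(D_e)$ has the value of the Lagrangian dual studied there. Let $\Gamma_A$ be the supremum of $v(P_e)-v(D_e)$ over all linear terms, subboxes, and feasible right-hand sides.

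**Theorem 6.1.** *For rational $Q$ and $A$, Theorem 4.1 holds for $(P_e)$ and $(D_e)$, with $\Gamma_A$ in place of $\Gamma$ and any feasible rational $b^0$. The factor $\ell$ is unchanged and does not depend on $A$.*

*Proof.* Repeat the proof of Lemma 2.1 with the convex envelope on $B\cap\{Ax=b^0\}$. This shows that $\Gamma_A$ is given by (2.5) with the extra requirement $Az=0$. In particular, $\Gamma\le\Gamma_A$.

Choose $\lambda$ as in (4.2), and put $M=Q_\lambda$. Define $\beta_A$ as $\beta(\lambda)$, but with $\sigma_{\min}(M_{SS})$ replaced by

$$\xi_A(S)=\min\{z^TMz\mid\|z\|=1,\ \operatorname{supp}z\subseteq S,\ Az=0\},$$

where $\min\emptyset=+\infty$. If $\bar\beta\ge\beta_A$, Lemma 3.1 applies with directions in $\ker A$. Starting from a minimizer of $f_\lambda$ over the feasible polytope, it gives a feasible $x$ with $f(x)\le v(D_e)+H_n\bar\beta$.

Let $S$ attain $\beta_A$. Taking $a=b=1_S$ gives a random $z\in\ker A$ with $g(1_S)+\mathbb Ez^TQz\le\Gamma_A$. The argument for (3.6) gives $-\mathbb Ez^TQz\le\lambda(S)-\beta_A$. By (2.3), (4.2), and Theorem 3.1,

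$$\beta_A\le2\nu+\Gamma_A\le C\ell\,\Gamma_A.$$

It remains to approximate $\beta_A$. Let $\zeta>0$ be a lower bound, of polynomial encoding length, for the nonzero eigenvalues of all principal submatrices of $A^TA$. Put $\widetilde M=M+\omega A^TA$, where $\omega$ is rational of polynomial size and $\omega\zeta\ge\|M\|+\|\lambda\|_\infty$. Clearly $\beta(\widetilde M,\lambda)\le\beta_A$.

For $z$ supported on $S$, write $z=z'+z''$, where $z'$ is its orthogonal projection onto the vectors of $\ker A$ supported on $S$. Then

$$z^T\widetilde Mz\ge\tfrac12(z')^TMz'+(\omega\zeta-\|M\|)\|z''\|^2\ge\tfrac12\min\Big\{\xi_A(S),\min_{i\in S}\lambda_i\Big\}\|z\|^2.$$

Hence $\beta(\widetilde M,\lambda)\ge\beta_A/2$. Apply Lemma 4.1 to $(\widetilde M,\lambda)$, and take twice its output as $\bar\beta$. ∎

## 7. Conclusions

One dual solution determines, up to logarithmic factors, how far the SDP bound of a rational matrix can be from the optimum over all linear terms and subboxes. For nonpositive diagonals, the best polynomial time ratio for this quantity is at most $O(\log n\log\log n)$. Unless P = NP, it is not $(\log n)^{1-\varepsilon}$ for any fixed $\varepsilon>0$.

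Three questions remain. First, for arbitrary diagonals our ratio contains $\log L$, and we do not know whether a ratio polylogarithmic in $n$ alone is possible. Second, Lemma 3.3 uses subboxes, so we have not shown that the supremum over linear terms on the full cube alone admits the same lower estimate. Third, Proposition 5.1 measures the rounding error against $\beta$. It leaves open whether an additive error $O(\Gamma)$ can be achieved in polynomial time.
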